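# Unconditionally Secure Embedding Aggregation with Preprocessing: Polynomial Cost in One Round Trip, Twice the Plaintext Cost in Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated representation learning, $N$ clients average the embeddings of the entities they share. Without privacy this takes one round trip to a server, in which a client sends and receives $L$ bits, the size of its embeddings. We study the cost of hiding the embeddings and their ownership from a computationally unbounded server. A trusted setup that knows the ownership is allowed and is not charged. Let $U$ and $D$ be the average upload and download per client. We prove that every one-round-trip protocol satisfies $UD=\Omega(N)$, even with small constant error and leakage and no corrupted client. This is tight up to logarithmic factors when each client holds a bounded number of short embeddings and each entity is updated by a bounded number of its owners. Even with only two owners per entity, $U^2D=\Omega(N)$. A second round trip removes the dependence on $N$: we obtain $U=D=2L$ with perfect privacy against the server and, separately, against any coalition of clients. For perfectly secure protocols and $N\to\infty$, no number of round trips improves this factor of two in two settings: arbitrary protocols with fixed $L$, and linear protocols with arbitrary $L$.**

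***Index Terms*—Secure Embedding Aggregation, Entity Privacy, Communication Lower Bounds, Anonymous Routing.**

## I. Introduction

A training round of federated representation learning (FRL) has a simple communication pattern. Clients upload the embeddings of their local entities, the server averages those of the same entity, and each client downloads the averages it needs. A client's cost depends only on its own data, but the server learns who owns what.

Li *et al.* [1] formulated secure embedding aggregation to remove this leakage. Their protocol SecEA gives up both features of the plaintext solution. It uses several round trips, and every client secret shares a vector indexed by the union of all entity sets. When each entity has few owners, this vector is $\Theta(N)$ times longer than the client's data. They name the public union and the use of Paillier encryption as its limitations.

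This paper asks which of these costs entity privacy forces when no computational assumption is made. The answer depends sharply on whether a second round trip is available, as Table I shows.

**TABLE I.** Average bits per client, $\max(U,D)$, with free setup and a fixed number of entities per client. The one-round-trip upper bounds use a field of size $\Omega(N)$. The last two rows concern perfect security.

| Round trips | Setting | Lower bound | Upper bound |
|---|---|---|---|
| 1 | $O(1)$ contributors per entity | $\Omega(N^{1/2})$ | $O(N^{1/2}L)$ |
| 1 | all owners contribute, as in [1] | $\Omega(N^{1/2})$ | $O(N^{2/3}L)$ |
| 1 | two owners per entity | $\Omega(N^{1/3})$ | $O(N^{1/2}L)$ |
| $\ge2$ | any protocol, $L$ fixed | $(2-o(1))L$ | $2L$ |
| $\ge2$ | linear protocol, any $L$ | $(2-O(N^{-1/4}))L$ | $2L$ |

The contributions are as follows.

- **One round trip does not scale.** Theorems 3 and 4 give polynomial lower bounds for arbitrary encoders, decoders and server computations, with unlimited correlated randomness. They use only privacy against the server. To our knowledge, no such bound was known without corrupted clients.
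- **A matching tradeoff.** With a bounded number of contributors per entity and short embeddings, Theorem 2 attains the curve $UD\approx N$ up to logarithmic factors.
- **Two round trips cost a factor of two.** Given the setup, Theorem 1 needs no public union, homomorphic encryption or honest majority.
- **Further round trips do not help.** Under perfect security, Theorem 5 proves this for all protocols with fixed embedding length, and Theorem 6 for linear protocols of every length. Both are asymptotic in $N$.

### Related works

**Secure aggregation.** The capacity of secure summation is known in several models [2]–[4]. There the function being computed is public, whereas here the server must apply a linear map that it may not learn. The sparse scheme of [5] hides supports, but its second phase scales with the full dimension.

**Anonymous routing.** The closest model is the non-interactive anonymous router of Shi and Wu [6], further developed in [7]. A trusted setup lets one untrusted router apply a secret permutation, under computational assumptions. Theorem 4 shows that short ciphertexts are impossible with statistical security, even for a single use.

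**Lower bounds.** Damgård, Larsen and Nielsen [8] bound the communication of secure computation with preprocessing, using large coalitions. Hoover, Persiano and Yeo [9] prove a linear bound for single-server private information retrieval with correlated randomness. In our model, by contrast, the data holders may encode their data according to the demands. Dong, Wang and Yi [10] show that communication-oblivious permutation of indivisible items costs a factor approaching two. Our factor-two bounds allow coding and computation at the server.

**Techniques.** Our masks follow Beaver [11]. The square-root tradeoff parallels the size of depth-two switching networks [12]. The proofs borrow the fingerprint method of Kleitman and Winston [13], the pinning argument of [14], [15], and the blow-ups used for noncommutative rank [16].

## II. Problem Formulation

### A. Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are binary, and $\Delta$ denotes total variation distance. The length of a message is the logarithm of the size of its alphabet.

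### B. Problem setting

Each of $N$ clients owns $m$ entities from a universe of at least $\bar N=Nm$ entities. For each it holds an embedding in $\mathbb F^d$, where $\mathbb F$ is a finite field. Put $\ell=md$ and $L=\ell\log|\mathbb F|$.

Some owners of an entity $e$ *contribute* their embeddings, and $c_e$ is their number. Every owner must obtain

$$\mathbf h_e=\gamma_e\sum_{n\text{ contributes to }e}\mathbf h_{n,e},$$

where $\gamma_e=1/c_e$ if $c_e\neq0$ in $\mathbb F$, and $\gamma_e=1$ otherwise.

The entity sets and the choice of contributors form the *pattern*. Stack all embeddings as the rows of $W\in\mathbb F^{\bar N\times d}$. The outputs are then the rows of $AW$, where the matrix $A$ is determined by the pattern. We consider three families of patterns:

- $\mathcal P_{\rm all}$: every owner contributes. In characteristic greater than $N$, this is the averaging rule of [1].
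- $\mathcal P_w$, for $w\ge1$: each entity has at most $w$ contributors and any number of owners.
- $\mathcal P_{\rm pair}$: each entity has at most two owners, and all owners contribute.

Note that $\mathcal P_{\rm pair}\subseteq\mathcal P_{\rm all}\cap\mathcal P_2$.

A dealer who knows the pattern, but not the embeddings, gives the server a key $Z_0$ and client $n$ a key $Z_n$. Keys are finite random variables of unrestricted size. They include all private coins and each client's own part of the pattern, so the parties are otherwise deterministic.

In a *round trip*, every client sends a message to the server and then receives one. Message alphabets are fixed in advance, and messages may be empty. The costs $U$ and $D$ are the total upload and download lengths divided by $N$.

### C. Threat model

As in [1], the parties are semi-honest and the server does not collude with clients. All parties are computationally unbounded.

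Allowing a dealer strengthens the lower bounds. They also cover protocols that begin with any private alignment phase, since the views from that phase can serve as keys.

### D. Secure embedding aggregation

**Definition 1.** A protocol is *$(\varepsilon,\delta)$-secure* for a family of patterns if the following hold for every pattern in the family and every $W$.

- **Correctness.** Each client's output is correct with probability at least $1-\varepsilon$.
- **Privacy against the server.** The server's view, consisting of $Z_0$ and all uploads, is within distance $\delta$ of one fixed distribution.

The protocol is *client-private* if the distribution of every client coalition's view depends only on its own part of the pattern, its embeddings and its outputs.

The protocol is *linear* if messages are vectors over $\mathbb F$ and, for each value of a party's key, its messages and outputs are affine functions of its embeddings and the messages it has received.

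## III. Building Blocks

### A. Information inequalities

We use three standard facts.

**(F1)** If $w_1,\dots,w_k$ are independent, then $\sum_i I(w_i;Y)\le H(Y)$.

**(F2)** If $O_1,\dots,O_q$ are independent given $w$, then $I(w;O_1,\dots,O_q)\le\sum_t I(w;O_t)$.

**(F3)** Pinsker's inequality gives $\Delta(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)}$. It also gives $\Delta(P_0,P_1)\le\sqrt{2I(w;O)}$ when $w$ is a uniform bit and $O\sim P_w$.

### B. Random matchings

**Lemma 1.**

*(a) Let $B\subseteq[n]^2$. A uniform permutation $\pi$ has at least $r$ pairs $(i,\pi(i))$ in $B$ with probability at most $(\mathrm e^2|B|/(rn))^r$.*

*(b) Let $\mu$ be a perfect matching of $n$ points and $\mu'$ a uniform one. Their union has at least $\theta n$ cycles with probability at most $4^n n^{-\theta n}$. A common edge counts as a cycle.*

*Proof.* (a) The probability is at most $\binom{|B|}{r}(n-r)!/n!$, and $n!/(n-r)!\ge(n/\mathrm e)^r$.

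(b) Expose $\mu'$ one edge at a time. When $2t$ points remain, the next edge closes a cycle with probability $1/(2t-1)$. Hence

$$\mathbb E\,n^{\#\text{cycles}}=\prod_{t=1}^{n/2}\frac{n+2t-2}{2t-1}\le\frac{(2n)^{n/2}}{(n/2)!}\le4^n.$$

Apply Markov's inequality. ∎

### C. Masking a factorization

**Lemma 2.** *Fix matrices $H_{ji}\in\mathbb F^{b\times a}$ for $i,j\in[\bar N]$. Suppose that every pattern in a family admits nonzero vectors $\mathbf u_j,\mathbf v_i$ with $\mathbf u_j^{\top}H_{ji}\mathbf v_i=A_{ji}$ for all $i,j$. Then the family has a $(0,0)$-secure, client-private protocol with one round trip, $U=aL$ and $D=bL$.*

*Proof.* The dealer draws independent uniform matrices $T_i\in GL_a(\mathbb F)$, $T'_j\in GL_b(\mathbb F)$, $K_i\in\mathbb F^{a\times d}$ and $R_j\in\mathbb F^{b\times d}$. The server receives all $T_i,T'_j,R_j$. The owner of row $j$ receives $K_j$ and

$$\tilde{\mathbf v}_j=T_j^{-1}\mathbf v_j,\qquad \tilde{\mathbf u}_j=(T'_j)^{-\top}\mathbf u_j,\qquad o_j=\tilde{\mathbf u}_j^{\top}\Big(T'_j\sum_iH_{ji}T_iK_i+R_j\Big).$$

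The uploads and downloads are

$$X_i=\tilde{\mathbf v}_iW_i+K_i,\qquad Y_j=T'_j\sum_iH_{ji}T_iX_i+R_j.$$

Then $\tilde{\mathbf u}_j^{\top}Y_j-o_j=(AW)_j$.

The server's key does not depend on the inputs, and the uploads are uniform given that key. On the clients' side, the $\tilde{\mathbf v}_j,\tilde{\mathbf u}_j$ are uniform nonzero vectors and the $K_j,Y_j$ are uniform matrices, all independent. Each $o_j$ is determined by these and by output $j$. ∎

## IV. The Protocols

**Protocol I (two round trips).** Assign the $d$ columns to the clients as evenly as possible. The dealer draws independent uniform matrices $S\in\mathbb F^{\bar N\times\bar N}$ and $K,R,P,Q\in\mathbb F^{\bar N\times d}$. A client receives $S$, its rows of $K$ and $Q$, and its columns of $P$. The server receives $A-S$, $R$ and $G=Q-AK-SR-P$.

1. Each client uploads its rows of $X=W+K$ and downloads its columns of $Y=X+R$.
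2. Each client uploads its columns of $X'=SY+P$ and downloads its rows of $Y'=X'+(A-S)X+G$. It outputs its rows of $Y'-Q$.

**Protocol II (one round trip).** Assume $|\mathbb F|\ge\bar N$, and choose integers $\alpha,t\ge1$. Split the rows into $\alpha$ groups of size at most $\lceil\bar N/\alpha\rceil$, and let $g(j)$ be the group of row $j$.

Call an entity *large* if it has more than $t$ contributors, and *small* otherwise. Let $z$ be a public bound on the number of large entities. The dealer assigns them distinct unit vectors $\mathbf e_e\in\mathbb F^z$.

Put $s=t\lceil\bar N/\alpha\rceil$ and $\phi_i=(1,\xi_i,\dots,\xi_i^{s-1})$, for distinct $\xi_i\in\mathbb F$. Define

$$H_{ji}:\mathbb F^\alpha\oplus\mathbb F^z\oplus\mathbb F\to\mathbb F^s\oplus\mathbb F^z\oplus\mathbb F,\qquad (x,y,c)\mapsto(x_{g(j)}\phi_i,\;y,\;0).$$

Let $I_g$ be the set of rows that contribute to a small entity occurring in group $g$. Then $|I_g|\le s$, so the vectors $\phi_i$ with $i\in I_g$ are linearly independent. Apply Lemma 2 with the following vectors.

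- Set $\mathbf v_i=(x,y,1)$, where $x_g=\mathbb 1(i\in I_g)$. Here $y=\mathbf e_e$ if row $i$ contributes to a large entity $e$, and $y=0$ otherwise.
- If the entity of row $j$ is small, set $\mathbf u_j=(\psi,0,1)$, where $\psi^{\top}\phi_i=A_{ji}$ for all $i\in I_{g(j)}$.
- If it is a large entity $e$, set $\mathbf u_j=(0,\gamma_e\mathbf e_e,1)$.

### A. Illustrative example

Take $N=4$, $m=d=t=1$, $\mathbb F=\mathbb F_5$, $\xi_i=i$, and groups $\{1,2\}$ and $\{3,4\}$. Client 1 shares an entity with its contributor, client 4. Client 3 shares an entity with its contributor, client 2.

Then $I_1=\{2,4\}$, so clients 1 and 3 put zero in the slot for the first group. Ignoring masks, that group receives $y_1=W_2+W_4$ and $y_2=2W_2+4W_4$. Client 1 recovers $W_4=(y_2-2y_1)/2$. The server applies the same map for every pattern.

## V. Theoretical Analysis

### A. Security and cost of the protocols

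**Theorem 1.** *Protocol I is linear, $(0,0)$-secure and client-private for all patterns. It has $U=D=2L$.*

*Proof.* Substitution gives $Y'=AW+Q$. The server's view is $(A-S,R,X,X',G)$. For fixed inputs this is a bijective image of $(S,R,K,P,Q)$, so it is uniform. Likewise $(S,K,Y,P,Q)$ is uniform, and a coalition's view is a function of this tuple and its own inputs and outputs. Each of the four transmissions contains $\bar Nd$ symbols. ∎

**Theorem 2.** *Let $|\mathbb F|\ge\bar N$. There are $(0,0)$-secure, client-private protocols with one round trip and the following costs.*

*(a) For $\mathcal P_w$ and any $\alpha\in[\bar N]$: $U=(\alpha+1)L$ and $D=(w\lceil\bar N/\alpha\rceil+1)L$.*

*(b) For all patterns: $U,D=O(\bar N^{2/3}L)$.*

*Proof.* Suppose that row $j$ has a small entity. Then $\mathbf u_j^{\top}H_{ji}\mathbf v_i=\mathbb 1(i\in I_{g(j)})\,\psi^{\top}\phi_i=A_{ji}$, since row $j$ of $A$ is supported in $I_{g(j)}$. For a large entity $e$, the product is $\gamma_e$ if row $i$ contributes to $e$, and zero otherwise. So Lemma 2 applies with $a=\alpha+z+1$ and $b=s+z+1$.

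For (a), take $t=w$ and $z=0$. For (b), take $t=\lceil\bar N^{1/3}\rceil$ and $\alpha=z=\lceil\bar N^{2/3}\rceil$. ∎

### B. Lower bounds for one round trip

Any client may be the only source of a bit that any other client must output. Hence $U,D\ge1$ whenever $\varepsilon<1/2$. We extend the server's function arbitrarily to all tuples of uploads.

Both proofs exhibit a short *fingerprint* which, together with the server's view, reveals much of the pattern. A private view allows this only if the fingerprint is long.

**Theorem 3.** *Every $(0.01,0.1)$-secure protocol with one round trip, for $\mathcal P_{\rm all}$ or for any $\mathcal P_w$, satisfies $UD\ge N/524$ when $N\ge2$.*

*Proof.* Let $k=\lceil64D\rceil\le65D$. If $k>N/4$, the claim follows from $U\ge1$. Otherwise, Markov's inequality lets us choose $k$ *senders* with uploads at most $2U$ and $n=\lceil N/4\rceil$ other clients, the *receivers*, with downloads at most $2D$.

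Give the senders disjoint entity sets. Receiver $j$ owns the same set as sender $\sigma(j)$, where $\sigma:[n]\to[k]$ is uniform. The remaining clients own unshared entities. Senders contribute, and receivers contribute only in the case of $\mathcal P_{\rm all}$.

Sender $i$ places a bit $w_i$ in one coordinate, and all other embedding coordinates are zero. Thus receiver $j$'s correct output is nonzero exactly when $w_{\sigma(j)}=1$.

Let $V$ be the server's view at $w=0$. Let $F$ list the uploads that the senders would make on bit 1 with the same keys. It has at most $2^{2Uk}$ possible values. There is only one round trip, so $(V,F)$ determines receiver $j$'s download $Y_j(w)$ for every $w\in\{0,1\}^k$. For fixed $(V,F)$ and uniform $w$, define

$$\Lambda_j(V,F)=\{i: I(w_i;Y_j(w))\ge1/2\}.$$

By (F1), $|\Lambda_j|\le4D\le k/16$.

For fixed keys, call $j$ *good* if it errs on at most a tenth of all $w$. Fano's inequality gives $\sigma(j)\in\Lambda_j$ for good $j$. The expected fraction of receivers that are not good is at most $0.1$. So the following event about $(V,\sigma)$ has probability at least $0.8$:

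$$\text{for some }f,\quad \sigma(j)\in\Lambda_j(V,f)\ \text{ for at least } n/2 \text{ receivers } j.$$

If $V$ were independent of $\sigma$, a union bound over $f$ and the set of receivers would bound its probability by

$$2^{2Uk}\cdot2^n\cdot16^{-n/2}=2^{2Uk-n}.$$

Privacy therefore gives $2^{2Uk-n}\ge0.7$. Hence $130UD\ge N/4-1$, and the claim follows from $UD\ge1$. ∎

For fixed $m,d,w$ and $\bar N\le|\mathbb F|\le N^{O(1)}$, Theorem 2(a) gives $UD=O(N\log^2N)$. Theorem 3 is therefore tight up to logarithmic factors in this case.

The proof relied on entities with many owners. With two owners per entity, a sender's alternative upload has ample room to name its one partner, so the same count gives nothing. We instead use a few senders as a source of noise, and show that this noise exposes the partners of many other senders.

**Theorem 4.** *Every $(0.01,0.1)$-secure protocol with one round trip for $\mathcal P_{\rm pair}$ satisfies $U^2D=\Omega(N)$, with an absolute implied constant.*

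*Proof.* Put $u=\lceil4U\rceil$ and $v=\lceil4D\rceil$. At least half of the clients upload at most $u$ bits and download at most $v$ bits. Choose among them $n=\lfloor N/4\rfloor$ senders and $n$ receivers. Set

$$q=10^9u,\qquad p_0=200qv.$$

We may assume $p_0\le n/2$, since otherwise $uv=\Omega(N)$.

Sender $i$ shares its entity set with receiver $\pi(i)$, where $\pi$ is a uniform permutation. It holds an independent uniform bit $w_i$, embedded as in Theorem 3. The remaining clients own unshared entities. Let $V$ be the server's view and $X_i$ the upload of sender $i$.

**Step 1: the fingerprint.** Independently choose $p$ uniformly from $\{0,\dots,p_0-1\}$, and then a uniform set $P$ of $p$ senders. Let $F$ list the uploads that these senders would make on their complemented bits.

For $i\notin P$, let $\Gamma_i$ consist of $P$, $F$, $Z_0$ and all uploads other than $X_i$. For a candidate upload $x$, let $\nu_{ij}(x)$ be the distribution of receiver $j$'s download when:

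- sender $i$ uploads $x$;
- each sender in $P$ independently and uniformly uses its actual or its alternative upload;
- all other uploads are unchanged.

The map $x\mapsto\nu_{ij}(x)$ is determined by $\Gamma_i$.

**Step 2: a typical receiver is predictable.** Fix $P$ and $i\notin P$. Draw independent uniform receivers $j_1,\dots,j_q$ and conditionally independent samples $O_t\sim\nu_{ij_t}(X_i)$. Let $Q_t$ be the conditional distribution of $O_t$ given $(\Gamma_i,j_{\le t},O_{<t})$, defined arbitrarily on conditions of probability zero. By the chain rule,

$$\sum_{t=1}^q\mathbb E\,\mathrm{KL}\big(\nu_{ij_t}(X_i)\,\|\,Q_t\big)=I(X_i;O_1,\dots,O_q\mid\Gamma_i,j_1,\dots,j_q)\le u.$$

Define $e_{ij}(P,V,F)$ as the mean of $\Delta(\nu_{ij}(X_i),Q_t)$ with $j_t=j$. The mean is over uniform $t\in[q]$ and over $j_{<t},O_{<t}$. By (F3) and Jensen's inequality,

$$\mathbb E\,\frac1n\sum_j e_{ij}\le\sqrt{u/q}.$$

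Let $B(P,V,F)=\{(i,j):i\notin P,\ e_{ij}\ge0.1\}$. Then $\mathbb E|B|\le10n^2\sqrt{u/q}$, so

$$\Pr\big[|B|>n^2/300\big]\le0.1.\tag{1}$$

**Step 3: the true partner is not predictable.** Let $i$ be uniform outside $P$. For fixed $\pi$, keys and receiver $j$, its download $Y_j$ is a function of $w$, and

$$I(w_i;Y_j\mid w_{(P\cup\{i\})^c})=H(Y_j\mid w_{(P\cup\{i\})^c})-H(Y_j\mid w_{P^c}).$$

After averaging over $P$ and $i$, the right side telescopes in $p$. Its overall mean is therefore at most $v/p_0$.

Now fix $\pi$, the keys, $P$, $i$ and all bits except $w_i$. Let $x^0,x^1$ be the two possible uploads of sender $i$. They give the same $\Gamma_i$. Let $\zeta$ be the distance between the distributions of $O_{<t}$ under $x^0$ and under $x^1$, averaged over $t$ and $j_{<t}$. The preceding bound, (F2) and (F3) give

$$\mathbb E\,\zeta\le\sqrt{2qv/p_0}=0.1.$$

On the other hand, receiver $J=\pi(i)$ decodes $w_i$, so

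$$\mathbb E\,\Delta\big(\nu_{iJ}(x^0),\nu_{iJ}(x^1)\big)\ge0.98.$$

Let $e^b$ be the value of $e_{iJ}$ when $w_i=b$. Couple the two versions of $O_{<t}$ maximally. When they agree, the predictions $Q_t$ agree as well. The triangle inequality gives

$$e^0+e^1\ge\Delta\big(\nu_{iJ}(x^0),\nu_{iJ}(x^1)\big)-\zeta.$$

Since $w_i$ is uniform, $\mathbb E\,e_{i,\pi(i)}\ge0.44$.

Let $\varphi$ be the fraction of senders outside $P$ with $(i,\pi(i))\in B$. Then $0.44\le0.1+0.9\,\mathbb E\varphi$, and $\mathbb E\varphi\le0.1+0.9\Pr[\varphi\ge0.1]$. Hence

$$\Pr[\varphi\ge0.1]\ge0.3.\tag{2}$$

**Step 4: counting.** By (1) and (2), the following event about $(P,V,\pi)$ has probability at least $0.2$: for some $f$, the set $B(P,V,f)$ has at most $n^2/300$ elements and contains at least $n/20$ pairs of $\pi$.

If $\pi$ were independent of $(P,V)$, Lemma 1(a) and $20\mathrm e^2/300<1/2$ would bound this probability by $2^{p_0u-n/20}$. Privacy gives $2^{p_0u-n/20}\ge0.1$. Thus $p_0u\ge n/20-4$, and $u^2v=\Omega(N)$. ∎

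### C. Lower bounds for any number of round trips

We now use patterns given by a matching $\mu$. Matched clients own the same entities, and there is no other overlap. Here $W_i$ denotes all of client $i$'s embeddings. From its input and output, client $i$ recovers $W_{\mu(i)}$ by a fixed linear rule.

Under perfect privacy, $Z_0$ has the same distribution for all patterns. Fix one value in its support and, for each $\mu$, fix client keys compatible with it. Under perfect correctness, the resulting deterministic protocol is correct for every $W$.

**Theorem 5.** *Fix $\mathbb F,m,d$ and constants $C,\eta>0$. For all sufficiently large $N$, every $(0,0)$-secure protocol for $\mathcal P_{\rm pair}$ with $U+D\le C$ satisfies $U\ge(2-\eta)L$ and $D\ge(2-\eta)L$, for any number of round trips.*

*Proof.* Fix a small $\theta>0$. Choose an even number $n\ge(1-\theta)N-1$ of *inner* clients that each communicate at most $\Lambda=C/\theta$ bits. The remaining *outer* clients get unshared entities and zero embeddings. Let $\mu$ range over the perfect matchings of the inner clients, and write $\mu W=(W_{\mu(i)})_i$.

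Each inner client uploads at least $L$ bits, because its partner must distinguish all of its inputs. Similarly, it downloads at least $L$ bits. We show that the outer clients carry almost $nL$ further bits in each direction.

An inner client's *strategy* maps its input and downloads to its uploads and output. There are at most $2^{(L+\Lambda)2^{L+\Lambda}}$ strategies, a constant. So some family $\mathcal M$, containing a $2^{-O(n)}$ fraction of all matchings, uses the same inner strategies throughout.

Call two matchings *far* if their union has fewer than $\theta n$ cycles. If $\mu W=\mu'W$, then $W$ is constant on each of the two alternating vertex classes of every cycle. For far matchings,

$$|\{W:\mu W=\mu'W\}|\le2^{2\theta nL}.\tag{3}$$

By Lemma 1(b) and greedy selection, any family of density $2^{-O(n)}$ contains $2^{nL}$ pairwise far matchings when $n$ is large.

*Upload.* Take $t=2^{nL}$ pairwise far matchings in $\mathcal M$. By (3), for uniform $W$ the expected number of ordered pairs with $\mu W=\mu'W$ is at most

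$$t+t^22^{-(1-2\theta)nL}\le2t^22^{-(1-2\theta)nL}.$$

By the Cauchy–Schwarz inequality, some $W$ gives at least $2^{(1-2\theta)nL-1}$ distinct values $\mu W$. For this $W$, the inner outputs are a function of the outer uploads alone. These uploads therefore have total length at least $(1-2\theta)nL-1$.

*Download.* Let the outer downloads have total length $y$. For fixed $\mu$, they determine the outer uploads. So some outer transcript $\tau_\mu$ occurs for at least $2^{nL-y}$ inputs $W$. There are at most $2^{CN}$ outer transcripts, so two far matchings $\mu,\mu'\in\mathcal M$ have $\tau_\mu=\tau_{\mu'}=\tau$.

Under either matching, $W$ produces $\tau$ exactly when the server and the inner clients, given the uploads in $\tau$, produce the downloads in $\tau$. This condition and the inner outputs are the same for both matchings. Hence $\mu W=\mu'W$ for at least $2^{nL-y}$ inputs, and (3) gives $y\ge(1-2\theta)nL$.

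Thus $NU$ and $ND$ are both at least $(2-2\theta)nL-1$. Take $\theta$ small enough. ∎

Counting strategies fails for long embeddings. For linear protocols, the next argument works at every length.

**Theorem 6.** *For even $N$, every linear $(0,0)$-secure protocol for $\mathcal P_{\rm pair}$ satisfies $U+D\ge(4-O(N^{-1/4}))L$. The implied constant does not depend on $\mathbb F,m,d$ or the number of round trips.*

*Proof.* Put $a=U/L$ and $b=D/L$. We may assume that $N$ is large and $a+b\le4$. Subtracting the execution at $W=0$, we replace all affine maps by their linear parts.

**Step 1: a dimension inequality.** Let $T_i$ be the space of all possible uploads and downloads of client $i$. The graph of the server's map is a subspace $\mathcal L\subseteq\bigoplus_iT_i$ of dimension $aN\ell$. It does not depend on the perfect matching $\mu$.

Let $E_i\subseteq T_i$ consist of the transcripts that follow client $i$'s rule for some input $W_i$. This input is determined by the transcript. Otherwise, some nonzero $W_i$ would produce zero uploads on zero downloads, and the partner could not distinguish it from zero. Hence $\mathcal L_\mu=\mathcal L\cap\bigoplus_iE_i$, the space of executions, has dimension $N\ell$.

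Write $C|_i$ and $C|_g$ for the projections of a subspace $C$ to a client $i$ and to a matched pair $g=\{i,j\}$. On $\mathcal L_\mu$, each of the two transcripts determines $W_g=(W_i,W_j)$. So for every subspace $C'\subseteq\mathcal L_\mu$,

$$\dim C'|_g\le\dim C'|_i+\dim C'|_j-\dim W_g(C').\tag{4}$$

A client's transcript is determined by its $\ell$ input symbols and its downloads. Thus (4) shows that $\dim\mathcal L_\mu|_g$ is at most the number of symbols downloaded by the pair.

Let $C\subseteq\mathcal L$ and $C'=C\cap\mathcal L_\mu$. The quotient $C/C'$ embeds in $\bigoplus_iC|_i/(C|_i\cap E_i)$, so its dimension is at most $\sum_i(\dim C|_i-\dim C'|_i)$. Combining this with (4) and $\sum_g\dim W_g(C')\ge\dim C'$ gives

$$\sum_i\dim C|_i-\sum_g\dim C'|_g\ge\dim C.\tag{5}$$

These arguments remain valid over any extension of $\mathbb F$.

**Step 2: blow-up.** Order the clients uniformly at random and match consecutive ones. Reserve the first $r=\lceil\sqrt N\rceil$ pairs, and call the other $n=N/2-r$ pairs *active*. The reserved spaces $T_i$ have expected total dimension at most $8r\ell$. *Pin* the first $u$ clients, where $u$ is uniform in $\{0,\dots,2r-1\}$.

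Let $g_1,g_2,\dots$ be independent uniform active pairs. Adjoin independent indeterminates $\lambda_{s,c}$ to $\mathbb F$, and put $\lambda_sx=\sum_{c\le k}\lambda_{s,c}x^c$ for $x=(x^1,\dots,x^k)$. Define

$$M(k,t)=\{x\in\mathcal L^k:\ x\text{ vanishes at pinned clients},\ (\lambda_sx)|_{g_s}=0\text{ for }s\le t\}.$$

Let $K(k,t)$ and $K'(k,t)$ be the expected dimensions of $M(k,t)$ and $M(k,t)\cap\mathcal L_\mu^k$. Put $J=K-K'\ge0$, and set all three to zero for $k\le0$. Counting constraints gives

$$J(k,0)\le k(a-1)N\ell\quad(k\ge0),\qquad K'(k,t)\ge k(N-8r)\ell-2tb\ell\quad(k\in\mathbb Z).\tag{6}$$

For $k\ge1$, put $C=\lambda_{t+1}M(k,t)$ and $C'=C\cap\mathcal L_\mu$. On the kernel of $\lambda_{t+1}$ we can eliminate $x^k$, and the remaining constraints again have algebraically independent coefficients. Therefore

$$\dim C=\dim M(k,t)-\dim M(k-1,t).$$

Constraint $t+1$ lowers $\dim M(k,t)$ by $\dim C|_{g_{t+1}}$. It lowers the dimension of the intersection with $\mathcal L_\mu^k$ by at most $\dim C'|_{g_{t+1}}$. Write $I_g(C)=\dim C|_i+\dim C|_j-\dim C|_g$. Then (5) gives

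$$n\big[J(k,t)-J(k,t+1)\big]\ge K(k,t)-K(k-1,t)-8r\ell-\mathbb E\sum_{g\text{ active}}I_g(C).\tag{7}$$

**Step 3: pinning.** The number $I_g(C)$ is the codimension in $C|_g$ of its largest subspace that splits as a direct sum over $i$ and $j$. It cannot increase when constraints or linear maps are applied separately at the two clients. Hence $I_g(C)\le I_g(M^{-g})$, where $M^{-g}$ is $M(k,t)$ without the constraints at $g$.

Fix the position of $g$. Condition on the clients in the other active pairs and on the positions of all $g_s$. The remaining $2r+2$ clients are in uniform order, and $M^{-g}$ depends on this order only through the pins.

Let $h_u$ be the expected dimension of the projection of $M^{-g}$ to an unpinned one of these clients, when $u$ of them are pinned. The expected value of $I_g(M^{-g})$ is then $h_u-h_{u+1}$. The mean of $h_0$ is at most $4k\ell$, so averaging over $u$ gives $\mathbb E\,I_g(C)\le2k\ell/r$.

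Let $\tau=\lceil N^{1/4}\rceil$. For $k\le2\tau$, the last two terms of (7) subtract at most

$$\beta=8r\ell+2N\tau\ell/r=O(N^{3/4}\ell).$$

**Step 4: summation.** Put $S(k,t)=\sum_{k'\le k}J(k',t)$. Substitute $K=J+K'$ in (7) and sum over $k$. For every integer $k\le2\tau$,

$$S(k,t+1)\le\Big(1-\frac1n\Big)S(k,t)+\frac1nS(k-1,t)-\frac{K'(k,t)}n+\frac{2\tau\beta}n.$$

Let $T=n\tau$, and let $B_s$ be binomial with parameters $s$ and $1/n$. Iterating,

$$0\le S(2\tau,T)\le\mathbb E\,S(2\tau-B_T,0)-\frac1n\sum_{t<T}\mathbb E\,K'(2\tau-B_{T-1-t},t)+2\tau^2\beta.$$

By (6), $S(k,0)\le(a-1)N\ell\,k(k+1)/2$ for all integers $k$. Since $B_T$ has mean $\tau$ and variance at most $\tau$, the first term is at most $(a-1)N\ell(\tau^2+2\tau)/2$. Again by (6), the subtracted term is at least

$$\tfrac32\tau^2(N-8r)\ell-\tfrac12\tau^2bN\ell.$$

Dividing by $\tau^2N\ell/2$ yields

$$(a-1)\Big(1+\frac2\tau\Big)+b\ge3-\frac{24r}N-\frac{4\beta}{N\ell}.$$

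Hence $a+b\ge4-O(N^{-1/4})$. ∎

The same bound holds for odd $N$. Pass to the $2\lfloor N/2\rfloor$ matched clients and one unmatched client with zero input, chosen uniformly and treated as reserved. This changes only the $O(r\ell)$ error terms and replaces $\dim\mathcal L_\mu$ by $(N-1)\ell$.

## VI. Discussion

### A. Anonymous routing

The proof of Theorem 4 uses only that each receiver recovers its sender's bit. It therefore applies to every statistically secure router in the model of [6], even with one use and no corrupted user. Some ciphertext must have $\Omega(N^{1/3})$ bits.

Under computational security this obstruction disappears. The dealer can give the server a garbled circuit [17] with the pattern and output masks as hidden inputs. Each client then uploads one label per input bit.

### B. Limitation

Theorems 3 and 4 exceed the trivial bound $L$ only when $N$ is polynomially larger than $L$. They concern systems with many clients, and say little about the small cross-silo systems evaluated in [1]. For short embeddings, the optimal one-round-trip exponent lies in $[1/2,2/3]$ for $\mathcal P_{\rm all}$ and in $[1/3,1/2]$ for $\mathcal P_{\rm pair}$. We do not determine it.

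The proof of Theorem 5 needs $N$ to be at least doubly exponential in $L$. Whether nonlinear interactive protocols can beat a total cost of $4L$ on long embeddings remains open.

Unlike SecEA, our protocols use a dealer, fresh dealer-supplied masks in every training round, and computation quadratic in $Nm$. The loads in Protocol I are equal when $N$ divides $d$. For $d<N$, the additional traffic falls on $d$ clients.

## VII. Conclusion

Unconditional entity privacy is incompatible with cheap aggregation in one round trip, even with unlimited preprocessing: the cost per client grows polynomially in the number of clients. With preprocessing, a second round trip reduces the cost to twice that of plaintext aggregation. Under perfect security, this factor is asymptotically optimal for all protocols at fixed embedding length, and for linear protocols at every length.
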